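# On a short proof that MFCQ and weak constant rank imply a second-order Abadie-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haeser and Ramos proved that, for twice continuously differentiable constraints, the Mangasarian-Fromovitz constraint qualification and the weak constant rank condition together force a second-order tangent cone to coincide with its linearization. We give a short, self-contained proof of this theorem, based on one application of the inverse function theorem and one diagonalization of a symmetric matrix. We also show that, under the weak constant rank condition, the two cones coincide if, and only if, Guignard's constraint qualification holds. Finally, an example shows that a related characterization of the weak second-order optimality condition, as stated in their 2019 preprint, needs a correction, which we provide.

**Keywords:** Nonlinear optimization, constraint qualifications, weak constant rank, second-order tangent cones.

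**Mathematics Subject Classification** 90C30 · 90C46

## 1 Introduction

We consider the problem

$$
\begin{array}{ll}
\text{minimize} & f(x),\\
\text{subject to} & h_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\le 0,\quad j=1,\dots,p,
\end{array}\tag{1}
$$

with $C^2$ data on $\mathbb R^n$ and feasible set $\Omega$.

A second-order algorithm for (1) normally has a single multiplier estimate at hand. The natural condition for it to test is the *weak second-order optimality condition* (WSOC). Andreani, Martínez and Schuverdt [3] showed that WSOC holds at local minimizers under the Mangasarian-Fromovitz constraint qualification (MFCQ) and the weak constant rank condition (WCR). By [1], under WCR it holds for every Lagrange multiplier, when one exists. See [2] for recent developments.

Haeser and Ramos [6] studied the geometry behind these results. They introduced a second-order tangent cone $T_{2,W}$ and its linearization $L_{2,W}$, and proved that MFCQ and WCR imply $T_{2,W}=L_{2,W}$ [6, Theorem 3.2]. Their proof is the only one we know. It approximates a given $(z,Z)\in L_{2,W}$ by a sequence, solves a quadratic program for each term, and passes to the limit in the KKT systems of these programs. The required compactness comes from a quantitative constant rank lemma, proved by means of a differential equation.

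Our proof (Theorem 3.1) removes this approximation scheme. The matrix $Z$ is itself a finite average of matrices $dd^T$ with $d$ in the critical subspace, so it can be treated directly and no uniform estimate is needed. Moreover, a single change of variables supplies all the feasible arcs. Thus we need not quote the constant rank theorem, or the first- and second-order tangent cone formulas valid under MFCQ.

Several ingredients come from earlier work. Rectifying a constant rank system goes back, in optimization, to Janin [7], and was used for second-order conditions in [1]. Ribeiro and Sachine [10] derived the rectification from the inverse function theorem alone, and Lemma 2.1 below is a condensed variant of their Lemmas 2.1 and 2.2. Step 2 of our proof is the classical argument of Mangasarian and Fromovitz [8]. The idea of adding the accelerations of several arcs and subtracting the sum appears in [6], where it is applied to the approximating matrices.

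Section 2 contains the definitions and the change of variables. Section 3 contains the proof and two complements, on which the proof does not depend. We conclude in Section 4.

**Notations:** $\mathrm{Sym}(n)$ is the space of symmetric matrices of order $n$, with the trace inner product. We write $K^\circ$ for the polar of a cone $K$, $\mathrm{lin}\,K$ for the largest subspace contained in $K$, and $F'(x)$ for the Jacobian of a mapping $F$. By $A\preceq B$ on $V$ we mean $\langle d,Ad\rangle\le\langle d,Bd\rangle$ for all $d\in V$. Statement numbers in [6] refer to the version of November 29, 2019.

## 2 Second-order Cones and Constraint Qualifications

Fix a feasible point. After a translation it is the origin, and we omit it from the notation for cones. Let $A:=\{j: g_j(0)=0\}$ and

$$F:=(h_1,\dots,h_m,(g_j)_{j\in A}),\qquad Q:=\{0\}^m\times\mathbb R_-^{|A|}.$$

Then $F(0)=0$, and a point $x$ near $0$ is feasible exactly when $F(x)\in Q$.

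The *tangent cone* $T_1$ is the closed cone of all limits of $x_k/t_k$, with $x_k\in\Omega$ and $t_k\downarrow0$. The *linearized cone* and the *critical subspace* are

$$L_1:=\{v: F'(0)v\in Q\},\qquad S:=\ker F'(0)=L_1\cap -L_1 .$$

Since $F(x)=F'(0)x+o(\|x\|)$, we have $T_1\subseteq L_1$. Hence every subspace contained in $T_1$ lies in $S$.

**Definition 2.1.** *At the origin:*

1. *MFCQ holds if $\nabla h_1(0),\dots,\nabla h_m(0)$ are linearly independent and some $u$ satisfies $\langle\nabla h_i(0),u\rangle=0$ for all $i$ and $\langle\nabla g_j(0),u\rangle<0$ for all $j\in A$;*
2. *WCR holds if $F'(x)$ has constant rank for $x$ near $0$;*
3. *Guignard's constraint qualification holds if $T_1^\circ=L_1^\circ$, that is, if $\operatorname{cl}\operatorname{conv}T_1=L_1$.*

This is the standard MFCQ. Linear independence is missing from the display in [6], but it is used in the proof given there, and it cannot be dropped (see Remark 3.1).

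The *projective second-order tangent cone* $T_2^{proj}(d)$ of Penot [9] consists of the pairs $(z,r)$ for which there are $t_k\downarrow0$ and $(z_k,r_k)\to(z,r)$, with $r_k>0$ and $t_k/r_k\to0$, such that

$$x_k:=t_kd+s_kz_k\in\Omega,\qquad\text{where } s_k:=t_k^2/(2r_k).\tag{2}$$

Define a linear mapping $\ell$ on $\mathbb R^n\times\mathrm{Sym}(n)$ and two sets by

$$\ell(z,Z):=\big(\langle\nabla F_i(0),z\rangle+\langle\nabla^2F_i(0),Z\rangle\big)_i,$$

$$\mathcal P:=\operatorname{cl}\operatorname{conv}\{dd^T:d\in S\},\qquad
\mathcal D:=\{(z,r\,dd^T): d\in\mathrm{lin}\,T_1,\ (z,r)\in T_2^{proj}(d)\}.$$

In this notation, the two cones of [6] are

$$L_{2,W}:=\{(z,Z):\ell(z,Z)\in Q,\ Z\in\mathcal P\},\qquad
T_{2,W}:=\operatorname{cl}\big(T_1\times\{0\}+\operatorname{conv}\mathcal D\big).$$

### 2.1 Preliminaries

The inclusion

$$T_{2,W}\subseteq L_{2,W}\tag{3}$$

needs no constraint qualification. Take $d\in S$ and $x_k$ as in (2). Then $x_k/t_k\to d$ and $F'(0)x_k=s_kF'(0)z_k$, so Taylor's formula gives

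$$\frac{F(x_k)}{s_k}=\ell\Big(z_k,\ r_k\frac{x_kx_k^T}{t_k^2}\Big)+\frac{o(t_k^2)}{s_k}\ \longrightarrow\ \ell(z,r\,dd^T),$$

because $t_k^2/s_k=2r_k$ is bounded. The limit lies in $Q$. Hence the closed convex cone $L_{2,W}$ contains $\mathcal D$. It also contains $T_1\times\{0\}$, and (3) follows.

For the opposite inclusion we use the following change of variables.

**Lemma 2.1.** *Assume WCR. Let $G$ be formed by components of $F$ whose gradients at $0$ are a basis of the row space of $F'(0)$. Then there is a $C^2$ diffeomorphism $\phi$ from an open ball $B$ centered at $0$ onto a neighborhood of $0$, with $\phi(0)=0$ and $\phi'(0)=I$, such that*

*(a) $G(\phi(y))=G'(0)y$ for all $y\in B$;*

*(b) $F(\phi(y+d))=F(\phi(y))$ whenever $d\in S$ and $y,\,y+d\in B$.*

*Proof.* Let $R$ be a right inverse of $G'(0)$ and set

$$\psi(x):=x+R\big(G(x)-G'(0)x\big).$$

Then $\psi(0)=0$, $\psi'(0)=I$ and $G'(0)\psi(x)=G(x)$. By the inverse function theorem, $\psi$ has a $C^2$ local inverse $\phi$, which satisfies (a).

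For $x$ near $0$, the rows of $G'(x)$ remain independent, so by WCR they span the row space of $F'(x)$. Shrinking $B$, we get $\ker G'(x)=\ker F'(x)$ on $\phi(B)$. For $d\in S$, differentiating (a) gives $G'(\phi(y))\phi'(y)d=0$. Therefore $(F\circ\phi)'(y)d=0$ on the convex set $B$, which proves (b). (If $G$ has no components, take $\phi$ to be the identity.) □

## 3 Constraint Qualifications for WSOC

### 3.1 The Abadie-type Condition

**Theorem 3.1** ([6, Theorem 3.2]). *If MFCQ and WCR hold, then $T_{2,W}=L_{2,W}$.*

*Proof.* By MFCQ, we can apply Lemma 2.1 with a mapping $G$ that includes every $h_i$.

*Step 1: arcs along $S$.* Take $d\in S$ and set $\gamma(t):=\phi(td)$ and $z_d:=\gamma''(0)$. By (b), $F(\gamma(t))=0$ for small $|t|$, so

$$\gamma(t)=td+\tfrac{t^2}{2}\big(z_d+o(1)\big)\in\Omega .$$

This shows that $S\subseteq T_1$, whence $\mathrm{lin}\,T_1=S$. It also shows that $(z_d,1)\in T_2^{proj}(d)$. Differentiating $F(\gamma(t))=0$ twice at $t=0$, we conclude that

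$$(z_d,dd^T)\in\mathcal D\qquad\text{and}\qquad \ell(z_d,dd^T)=0.\tag{4}$$

*Step 2: $L_1\subseteq T_1$.* Take $v\in L_1$ and $\varepsilon>0$, and set $v_\varepsilon:=v+\varepsilon u$ with $u$ given by MFCQ. For small $t>0$, (a) gives $h_i(\phi(tv_\varepsilon))=t\langle\nabla h_i(0),v_\varepsilon\rangle=0$ for all $i$, while

$$g_j(\phi(tv_\varepsilon))=t\langle\nabla g_j(0),v_\varepsilon\rangle+o(t)<0,\qquad j\in A .$$

Thus $v_\varepsilon\in T_1$. Since $T_1$ is closed, $v\in T_1$.

*Step 3: averaging.* Take $(z,Z)\in L_{2,W}$. The positive semidefinite matrices with range in $S$ form a closed convex set containing every $dd^T$ with $d\in S$, so $Z$ is one of them. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $Z$, with eigenvalues $\sigma_k\ge0$. Each $d_k:=\sqrt{n\sigma_k}\,v_k$ lies in the range of $Z$, hence in $S$, and

$$Z=\frac1n\sum_{k=1}^n d_kd_k^T .$$

Set $\zeta:=\frac1n\sum_k z_{d_k}$. Averaging (4) gives $(\zeta,Z)\in\operatorname{conv}\mathcal D$ and $\ell(\zeta,Z)=0$. Consequently,

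$$F'(0)(z-\zeta)=\ell(z,Z)-\ell(\zeta,Z)\in Q,$$

that is, $z-\zeta\in L_1$. By Step 2,

$$(z,Z)=(z-\zeta,0)+(\zeta,Z)\in T_1\times\{0\}+\operatorname{conv}\mathcal D\subseteq T_{2,W}.$$

Together with (3), this proves the theorem. □

Table 1 compares the two proofs.

| Task | In [6] | Here |
|---|---|---|
| Arcs tangent to $S$ | Constant rank theorem and a differential equation | $\phi(td)$ |
| Uniform bound on accelerations | Auxiliary least-norm problem | Not needed |
| Tangency of first and second order | Quoted consequences of MFCQ | Read off the arcs of $\phi$ |
| Decomposition of $Z$ | Approximating sequence and Carathéodory's lemma | Diagonalization of $Z$ |
| Recovery of $z$ | Quadratic programs and limits of their multipliers | Subtraction of $\zeta$ |

Table 1: Ingredients of the two proofs.

**Remark 3.1.** In $\mathbb R^2$, take $h_1=x_1$, $h_2=x_1-x_2^2$ and $g_1=x_2$. Then WCR holds, and $u=(0,-1)$ satisfies the sign conditions of MFCQ. However, $\Omega=\{0\}$, so $T_{2,W}=\{0\}$, while $(u,0)\in L_{2,W}$. Thus linear independence has to be part of MFCQ in Theorem 3.1.

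MFCQ served only to obtain Step 2. The exact assumption is the following.

**Theorem 3.2.** *Assume WCR. Then $T_{2,W}=L_{2,W}$ if, and only if, Guignard's constraint qualification holds.*

*Proof.* Apply Lemma 2.1 with any admissible $G$. Step 1 and the decomposition in Step 3 use only WCR, and they give

$$L_{2,W}\subseteq L_1\times\{0\}+\operatorname{conv}\mathcal D.\tag{5}$$

The set $\mathcal D$ is a cone, since (2) is unchanged when $(z_k,r_k)$ is multiplied by a positive constant. Taking $d=0$ and $r_k=1$ in (2) shows that $T_1\times\{0\}\subseteq\mathcal D$. Hence $T_{2,W}=\operatorname{cl}\operatorname{conv}\mathcal D$ is a closed convex cone containing $T_1\times\{0\}$. Under Guignard's condition it contains $L_1\times\{0\}$, and the equality follows from (3) and (5).

For the converse, let $\psi=\phi^{-1}$ and define the linear mapping

$$\pi(z,Z):=z+\big(\langle\nabla^2\psi_i(0),Z\rangle\big)_{i=1}^n.$$

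Take $d\in S$ and $x_k$ as in (2), and set $y_k:=\psi(x_k)-t_kd$. Taylor's formula, used as in the proof of (3), gives $y_k/s_k\to\pi(z,r\,dd^T)$. By (b), $F(\phi(y_k))=F(x_k)\in Q$ for large $k$, so $\phi(y_k)\in\Omega$. Since $\phi'(0)=I$ and $s_k\to0$, we get

$$\pi(z,r\,dd^T)=\lim_k\phi(y_k)/s_k\in T_1.$$

Thus $\pi(\mathcal D)\subseteq T_1$, and so $\pi(T_{2,W})\subseteq\operatorname{cl}\operatorname{conv}T_1$. If $T_{2,W}=L_{2,W}$, then

$$L_1=\pi(L_1\times\{0\})\subseteq\operatorname{cl}\operatorname{conv}T_1\subseteq L_1. \qquad\square$$

### 3.2 The Characterizations of WSOC and SSOC

The other two theorems proved in [6] concern the second-order normal cone $N_2$. This is the set of pairs $(w,W)$ such that

$$\langle w,x\rangle+\tfrac12\langle x,Wx\rangle\le o(\|x\|^2)\qquad\text{as } x\to0,\ x\in\Omega.$$

Let $K^W$ be the set of pairs $(w,W)$ for which some $\nu\in Q^\circ$ satisfies

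$$w=\sum_i\nu_i\nabla F_i(0),\qquad W\preceq\sum_i\nu_i\nabla^2F_i(0)\ \text{ on } S.$$

Define $K^S$ in the same way, with $L_1\cap w^\perp$ in place of $S$. This is the cone $K_2^S$ of [6]. By definition, WSOC holds for $f$ when $-(\nabla f(0),\nabla^2f(0))\in K^W$, and the *strong second-order optimality condition* (SSOC) holds when this pair is in $K^S$.

**Proposition 3.1.** *WSOC (respectively, SSOC) holds for every $C^2$ function having the origin as a local minimizer on $\Omega$ if, and only if, $N_2\subseteq K^W$ (respectively, $N_2\subseteq K^S$).*

The proof is in the appendix. For SSOC, this is [6, Theorem 3.3]. For WSOC, [6, Theorem 3.1] has $L_{2,W}^\circ$ in place of $K^W$. Now $K^W=\ell^*(Q^\circ)+\{0\}\times\mathcal P^\circ$ is a convex cone whose polar is $L_{2,W}$, so

$$L_{2,W}^\circ=\operatorname{cl}K^W.$$

The two statements therefore agree when $K^W$ is closed. This is the case under MFCQ, where $\nu$ stays bounded when $w$ does. In general, the inclusion $N_2\subseteq L_{2,W}^\circ$ is not sufficient for WSOC.

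**Example 3.1.** In $\mathbb R^3$, take $g_1=-x_3$ and $g_2=x_1^2-x_2x_3$, with no equality constraints. Then $S=\{d:d_3=0\}$. A matrix $Z\in\mathcal P$ with $\langle\nabla^2g_2(0),Z\rangle=2Z_{11}\le0$ is a multiple of $e_2e_2^T$, so

$$L_{2,W}=\{(z,\,s\,e_2e_2^T): z_3\ge0,\ s\ge0\}.$$

Take $(w,W)\in N_2$. Since $\Omega$ is a cone, $w\in\Omega^\circ$. The $x_2$-axis is feasible, so $w_2=0$ and $W_{22}\le0$. The points $(\pm1,k,1/k)$ are feasible for all $k>0$, so $w_1=0$ and $w_3\le0$. Hence $N_2\subseteq L_{2,W}^\circ$.

Consider the $C^2$ function $f(x):=x_3+x_1x_2+|x_2|^3$. On $\Omega$ we have $(x_1x_2)^2\le x_3|x_2|^3$, and thus $|x_1x_2|\le\frac12(x_3+|x_2|^3)$. The origin is therefore a global minimizer. Its Lagrange multipliers are $(1,\nu_2)$ with $\nu_2\ge0$. On $S$, the Hessian of the Lagrangian has quadratic form $2\nu_2d_1^2+2d_1d_2$, which equals $-2$ at $d=(1,-1-\nu_2,0)$. Hence WSOC fails.

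## 4 Conclusions

Under WCR, each matrix in $\mathcal P$ is realized exactly by averaging the second-order data of $n$ arcs on which all active constraints vanish. Subtracting this average from an element of $L_{2,W}$ leaves a vector of the first-order cone $L_1$. The equality $T_{2,W}=L_{2,W}$ thereby becomes a first-order question. MFCQ is enough to settle it, and under WCR Guignard's condition is both necessary and sufficient.

## A Proof of Proposition 3.1

It suffices to show that $N_2$ is the set of pairs $-(\nabla f(0),\nabla^2f(0))$, where $f$ ranges over the $C^2$ functions having the origin as a local minimizer on $\Omega$. This description is given in [5] and is familiar from the theory of viscosity solutions [4]. We include the standard argument.

Each such pair belongs to $N_2$ by Taylor's formula. Conversely, take $(w,W)\in N_2$, let $q(x):=\langle w,x\rangle+\frac12\langle x,Wx\rangle$, and set

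$$\omega(s):=\sup\big(\{0\}\cup\{q(x)/\|x\|^2: x\in\Omega,\ 0<\|x\|\le s\}\big),\qquad s\ge0.$$

This function is finite and nondecreasing, and it tends to $0$ as $s\downarrow0$. Thus $\tilde\omega(s):=\int_1^2\omega(\theta s)\,d\theta$ is continuous and nondecreasing, with $\tilde\omega\ge\omega$ and $\tilde\omega(0)=0$. The function

$$\rho(s):=\int_0^{2s}\!\!\int_0^{2a}\tilde\omega(b)\,db\,da$$

is $C^2$, and $\rho(0)=\rho'(0)=\rho''(0)=0$. Hence $x\mapsto\rho(\|x\|)$ is $C^2$, with zero gradient and Hessian at the origin. Restricting the integral to $s\le a\le2s$ and $a\le b\le2a$ gives $\rho(s)\ge s^2\omega(s)$.

Therefore $f(x):=\rho(\|x\|)-q(x)$ is nonnegative on $\Omega$, vanishes at the origin, and satisfies $-(\nabla f(0),\nabla^2f(0))=(w,W)$. □
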